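\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\def\bR{\mathbb R}
\def\bP{\mathbb P}
\def\bQ{\mathbb Q}
\def\bE{\mathbb E}
\def\cB{\mathcal B}
\def\cC{\mathcal C}
\def\cE{\mathcal E}
\def\cF{\mathcal F}
\def\cH{\mathcal H}
\def\cR{\mathcal R}
\def\cX{\mathcal X}
\def\eps{\varepsilon}
\def\wt{\widetilde}
\def\one{\mathbf 1}
\def\Proof{\medskip\noindent{\bf Proof. }}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{\LARGE\bf The structure of viable price processes under linear transient price impact}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which unaffected price processes exclude unbounded profits with bounded risk when trades have linear transient price impact with a convex decay kernel. Prices are only assumed to be adapted, c\`adl\`ag, and locally bounded, and strategies have finite variation. For every kernel outside an explicit critical class, which contains the logarithmic kernel, the viable prices are exactly the sums of two adapted processes: one is viable without price impact, and the other yields only a finite profit even to a trader who knows its entire path. This covers exponential and power-law decay. For every critical kernel the decomposition fails. As a corollary, viability forces prices to be semimartingales if and only if the kernel has a finite slope at zero.
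\end{abstract}

\section{Introduction}

In a frictionless market, the price process cannot be chosen freely. A locally bounded price must be a semimartingale, since otherwise simple strategies produce unbounded profits with bounded risk; see \cite{DS} and \cite{KP}. If the price is continuous, its drift must moreover be absolutely continuous with respect to its quadratic variation. A large trader moves prices against herself and cannot scale up a profitable trade at will. The class of economically sensible price processes should therefore be larger in a market impact model, and one would like to know what this class is.

Price impact is transient. The standard linear description of this effect, by means of a decay kernel $G$, goes back to \cite{Bouchaud} and \cite{OW} and was developed in continuous time by \cite{GSS}. Much of the work on arbitrage in these models takes a martingale as unaffected price and asks which impact rules exclude price manipulation; see \cite{Gatheral}, \cite{ASS}, and, recently, \cite{Lee}. Another line of research computes optimal strategies for a given predictive signal. Examples are \cite{Forde}, \cite{AJN}, and \cite{Smerlak}, who also compares adapted with anticipating traders in a stationary model.

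The constraints that transient impact places on the price itself were brought out by \cite{LS}. They consider exponential decay and a square-integrable semimartingale price, and they show that expected costs can be made arbitrarily negative unless the drift is absolutely continuous with square-integrable derivative. They suggest that this may be the sign of a market inefficiency. Expected costs alone cannot decide this point, because they ignore risk and change with the probability measure. Their result also leaves open whether the price has to be a semimartingale at all, and what happens for other kernels.

For other frictions, such questions are well understood. We refer to \cite{GRS} and \cite{KM} for proportional transaction costs and to \cite{GR} for temporary impact. In particular, \cite{KM} derive from the absence of unbounded profits with bounded risk that some semimartingale lies between the bid and the ask price. For transient impact, \cite{BBF} give sufficient conditions for the absence of arbitrage in a multiplicative semimartingale model, and \cite{BD} prove a superhedging duality in a model where every trade widens the spread. We do not know of an earlier necessary and sufficient condition for the absence of unbounded profits with bounded risk in the zero-spread model, even for exponential decay. In that model purchases and sales offset each other's impact, so that costs give no control of the traded volume.

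In this paper we give such a condition. Call a price process viable if it excludes unbounded profits with bounded risk. There are two evident reasons for a price to be viable under impact. It may be viable already without impact, so that risk limits the trader's profit. Or its paths may be so regular that impact costs limit the profit even of a trader with perfect foresight; we then speak of paths of finite energy. Theorem~\ref{MainThm}, our main result, states that there is no third reason, provided that the convex kernel $G$ is not critical in the sense of Definition~\ref{TypeDef}: an adapted, locally bounded c\`adl\`ag process is viable if and only if it is the sum of two adapted processes of these two kinds. No semimartingale property and no moments are assumed. Theorem~\ref{CriticalThm} shows that the restriction on $G$ is exact. For every critical kernel, such as $G(t)=\log^+(1/t)$, we construct a bounded viable price that has no such decomposition. For exponential decay and continuous prices, Theorem~\ref{MainThm} says that the viable prices are those of the form
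$$dS_t=dN_t+\lambda_t\,d\langle N\rangle_t+a_t\,dt,\qquad \int_0^T\lambda_t^2\,d\langle N\rangle_t+\int_0^Ta_t^2\,dt<\infty\quad\text{a.s.},$$
with a local martingale $N$. For continuous prices, this determines which of the ill-posed cases of \cite{LS} are inefficiencies.

The mathematical difficulty is that of producing an \emph{adapted} process of finite energy. Convex duality leads only to a finitely additive pricing functional, as in the frictionless theory of \cite{Kardaras}, and to a marginal cost that depends on future trades. For bounded noncritical kernels we remove the dependence on the future as follows. We show that past and future round trips form a positive angle in the cost norm. The distance formula of \cite{Arveson} then replaces the symmetric cost form by a causal form that is still coercive. This step is modeled on the prediction theory of \cite{HS}. The Lax--Milgram theorem, applied in a Hilbert space of adapted strategies, then yields the decomposition. For unbounded noncritical kernels we use explicit pathwise strategies instead. The counterexample for critical kernels rests on the phenomenon that distinguishes $H^{1/2}$ from the space $H^{1/2}_{00}$ of \cite{LM}.

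\section{Statement of results}

\subsection{Model setup}

We fix $T>0$ and a filtered probability space $(\Omega,\cF,(\cF_t)_{0\le t\le T},\bP)$ that satisfies the usual conditions and has trivial $\cF_0$. A \emph{localizing sequence} is an increasing sequence of $[0,T]$-valued stopping times $\tau_k$ with $\bP[\tau_k=T]\to1$. A process is \emph{locally bounded} if, for some localizing sequence, it is bounded on each $[0,\tau_k]$. By a \emph{price process} we mean any adapted, c\`adl\`ag, locally bounded process on $[0,T]$.

A \emph{decay kernel} is a convex, nonincreasing, nonconstant function $G:(0,\infty)\to[0,\infty)$ that is integrable near zero. We put $G(0):=G(0+)\in(0,\infty]$. A \emph{round trip} is a right-continuous function $x:\bR\to\bR$ of finite variation that vanishes outside $[0,T)$ and satisfies
\begin{equation}\label{abs energy}
\iint G(|t-s|)\,|dx_s|\,|dx_t|<\infty.
\end{equation}
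Condition \eqref{abs energy} is void if $G(0)<\infty$, and it excludes jumps otherwise. We denote by $\cR$ the set of round trips and write
$$\|x\|^2:=\frac12\iint G(|t-s|)\,dx_s\,dx_t .$$
A \emph{strategy} is an adapted process $X$ with paths in $\cR$; its value $X_t$ is the number of shares held at time $t$. We use the model of \cite{GSS}. Given the unaffected price process $S$, the strategy $X$ moves the price to $S_t+\int_{[0,t)}G(t-s)\,dX_s$ and incurs the costs
$$\cC(X):=\int_{[0,T]}S_t\,dX_t+\|X\|^2 .$$

To speak of bounded risk, we need the trader's wealth before time $T$. For a c\`adl\`ag function $f$ on $[0,T]$, the frictionless gains of $x$ are defined pathwise by
$$(x\cdot f)_t:=f_tx_t-\int_{[0,t]}f_s\,dx_s .$$
Let $x^{[t]}:=x\one_{[0,t)}$ be the position that is closed by a block trade at time $t$. Its total variation is at most that of $x$, and
\begin{equation}\label{gain identities}
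(x\cdot f)_t=(x^{[t]}\cdot f)_T=(x\cdot f_{\cdot\wedge t})_T .
\end{equation}
We define the \emph{wealth} at time $t$ as
$$V_t(X):=(X\cdot S)_t-K_t(X),\qquad K_t(x):=\inf\big\{\|y\|^2\,\big|\,y\in\cR,\ y=x\text{ on }[0,t)\big\}.$$
This is the best final profit that the trader could reach if the unaffected price stopped moving at time $t$. In particular, $V_T(X)=-\cC(X)$.

\begin{definition}\label{ViableDef}
A \emph{credit line} is a locally bounded process $L\ge0$. A price process $S$ is \emph{$G$-viable} if, for every credit line $L$, the set
\begin{equation}\label{profit set}
\big\{-\cC(X)\,\big|\,X\text{ is a strategy with }V_t(X)\ge-L_t\text{ for all $t$, a.s.}\big\}
\end{equation}
is bounded in probability. A price process $M$ is \emph{viable without impact} if the set of all $(X\cdot M)_T$ with $X\cdot M\ge-1$ is bounded in probability; here \eqref{abs energy} is not imposed on $X$.
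\end{definition}

\begin{remark}[On the definition of viability]\label{def remark}
Viability without impact is the condition of no unbounded profit with bounded risk of \cite{KK}, for strategies of finite variation. Closing positions along a localizing sequence shows that nothing changes if the bound $-1$ is replaced by $-L$ for arbitrary credit lines $L$. So it is the case $G\equiv0$ of $G$-viability. Since $V(X)\le X\cdot S$, it implies $G$-viability for every kernel.

Nonconstant credit lines are included for the sake of unbounded kernels. For these, a position cannot be closed instantly, and so losses cannot be stopped at a prescribed level. For the subcritical kernels introduced below, our proof shows that one obtains the same notion with $L\equiv1$ alone, and also if wealth is measured by the proceeds of immediate liquidation.\hfill$\diamondsuit$
\end{remark}

\subsection{The structure of viable prices}

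For a c\`adl\`ag function $f$ on $[0,T]$ let
$$\|f\|_*:=\sup\big\{(x\cdot f)_T\,\big|\,x\in\cR,\ \|x\|\le1\big\}.$$
We say that $f$ has \emph{finite energy} if $\|f\|_*<\infty$. Scaling gives
\begin{equation}\label{foresight}
\sup_{x\in\cR}\big((x\cdot f)_T-\|x\|^2\big)=\frac14\|f\|_*^2 .
\end{equation}
Thus finite energy means that a trader who knows the whole price path $f$ can make only a finite profit. If $G(0)<\infty$, the choice $x=\one_{[s,t)}$ yields
\begin{equation}\label{modulus}
|f_t-f_s|\le\|f\|_*\sqrt{G(0)-G(t-s)},\qquad 0\le s<t\le T.
\end{equation}

We classify kernels by means of the function
$$\kappa(h):=\frac1h\int_0^hG(t)\,dt-G(h),\qquad h>0.$$
Up to absolute constants, $\kappa(h)$ is the impact cost of buying one share at a constant rate over a period of length $h$ and selling it over the next such period; see Lemma~\ref{NormLemma}.

\begin{definition}\label{TypeDef}
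A decay kernel $G$ is \emph{subcritical} if $G(0)<\infty$ and $G(0)-G(h)=O(\kappa(h))$ as $h\downarrow0$. It is \emph{supercritical} if $G(h)=O(\kappa(h))$ as $h\downarrow0$, which forces $G(0)=\infty$. Otherwise it is \emph{critical}.
\end{definition}

Every kernel with $G'(0+)>-\infty$ is subcritical, for instance $e^{-\rho t}$ and $(1+t)^{-\gamma}$. So is $\exp(-t^\alpha)$ for $0<\alpha<1$. The power law $t^{-\gamma}$ with $0<\gamma<1$ is supercritical. The kernel $\log^+(1/t)$ is critical; here $\kappa(h)=1$ for $h\le1$, so the cost of a short round trip does not depend on its speed.

\begin{theorem}\label{MainThm}
Suppose that the decay kernel $G$ is not critical. Then a price process $S$ is $G$-viable if and only if
\begin{equation}\label{decomposition}
S=M+A
\end{equation}
for a price process $M$ that is viable without impact and a price process $A$ with $\|A\|_*<\infty$ a.s. Moreover:
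\begin{enumerate}
\item[\rm(a)] If $G$ is subcritical, then $A$ is continuous, and \eqref{decomposition} holds as soon as the set \eqref{profit set} is bounded in probability for $L\equiv1$.
\item[\rm(b)] If $G$ is supercritical, then one can take $M=0$. That is, $S$ is $G$-viable if and only if $\|S\|_*<\infty$ a.s.
\end{enumerate}
\end{theorem}

The assumption on $G$ cannot be weakened:

\begin{theorem}\label{CriticalThm}
For every critical decay kernel $G$ there exists, on a suitable filtered probability space, a bounded $G$-viable price process $S$ such that $\|S-M\|_*=\infty$ a.s. for every price process $M$ that is viable without impact.
\end{theorem}

The process in Theorem~\ref{CriticalThm} consists of many small shocks with random signs, each of which decays in a deterministic way. We do not have a description of all viable prices for critical kernels.

\subsection{Equivalent measures, semimartingales, and foresight}

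In the frictionless fundamental theorem, the dual objects are equivalent measures under which no strategy has a positive expected profit. For continuous prices and subcritical kernels, their role is taken by equivalent measures under which the minimization of expected costs is well-posed.

\begin{corollary}\label{ContinuousCor}
Let $G$ be subcritical and let $S$ be a continuous adapted process. The following conditions are equivalent.
\begin{enumerate}
\item[\rm(a)] $S$ is $G$-viable.
\item[\rm(b)] $S=N+\int_0^\cdot\lambda_t\,d\langle N\rangle_t+A$, where $N$ is a continuous local martingale, $\lambda$ is predictable with $\int_0^T\lambda_t^2\,d\langle N\rangle_t<\infty$ a.s., and $A$ is continuous and adapted with $\|A\|_*<\infty$ a.s.
\item[\rm(c)] There are a localizing sequence $(\tau_k)$ and probability measures $\bQ_k\sim\bP$ such that $S_{\cdot\wedge\tau_k}$ is bounded and, with $S_{\cdot\wedge\tau_k}$ as unaffected price,
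$$\inf_X\bE_{\bQ_k}[\,\cC(X)\,]>-\infty .$$
Here $X$ runs through the strategies whose total variation is a bounded random variable.
\end{enumerate}
\end{corollary}

The next two statements concern all decay kernels, including the critical ones. In both, the price processes range over all filtered probability spaces.

\begin{corollary}\label{SemimartingaleCor}
Every $G$-viable price process is a semimartingale if and only if $G'(0+)>-\infty$. In this case the paths of finite energy are the absolutely continuous functions with square-integrable derivative. In particular, all such kernels have the same viable price processes.
\end{corollary}

\begin{corollary}\label{PathwiseCor}
Every $G$-viable price process has paths of finite energy a.s. if and only if $G$ is supercritical.
\end{corollary}

So for supercritical kernels, and only for these, an infinite profit with perfect foresight always indicates unbounded profits with bounded risk for an ordinary trader.

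\begin{remark}[Comparison with expected costs]
Let $G(t)=e^{-\rho t}$, let $W$ be a Brownian motion, and let $c$ be the Cantor function on $[0,T]$. Consider the prices $W_{c(t)}+c(t)$ and $W_t+c(t)$ in their own filtrations. They have the same singular drift, so by Theorem~1 of \cite{LS} both admit arbitrarily negative expected costs. By Corollaries~\ref{ContinuousCor} and~\ref{SemimartingaleCor}, the first is viable and the second is not. In general, a singular drift of a continuous price is harmless only if it is a risk premium for singular volatility.

For discontinuous prices, the process $M$ in \eqref{decomposition} is still a semimartingale. However, we assert its viability only for strategies of finite variation, and we do not claim an analogue of Corollary~\ref{ContinuousCor}(c).\hfill$\diamondsuit$
\end{remark}

\begin{remark}[Kernels of power type]
Suppose that $G''(t)$ lies between two positive multiples of $t^{\alpha-2}$ near zero, where $-1<\alpha<1$. Then $G$ is subcritical for $\alpha>0$, critical for $\alpha=0$, and supercritical for $\alpha<0$. By Lemma~\ref{NormLemma}, $\|\cdot\|$ is equivalent on $\cR$ to the norm of the Sobolev space $H^{(1-\alpha)/2}(\bR)$. By the usual duality of Sobolev spaces, Theorem~\ref{MainThm} takes the following forms.
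\begin{itemize}
\item For $G(t)=t^{-\gamma}$, a price process is viable if and only if its paths lie in $H^{(1-\gamma)/2}(0,T)$ a.s.
\item For $G(t)=\exp(-t^\alpha)$ with $0<\alpha<1$, it is viable if and only if it differs from a price that is viable without impact by a continuous adapted process with paths in $H^{(1+\alpha)/2}(0,T)$.
\end{itemize}
In the second case the paths of $A$ have zero quadratic variation, so the local martingale $N-N_0$ in Corollary~\ref{ContinuousCor} is unique. For instance, a Brownian motion plus a continuous adapted drift of finite variation is viable exactly when the drift lies in $H^{(1+\alpha)/2}(0,T)$ a.s.\hfill$\diamondsuit$
\end{remark}

\section{Proofs}

We write $\nu$ for the measure $G''$ on $(0,\infty)$ and put $\bar\nu(t):=\nu((t,\infty))=-G'(t+)$. Then $\nu\ne0$, $\int(u\wedge u^2)\,\nu(du)<\infty$, and
\begin{equation}\label{G rep}
G(t)=G(\infty)+\int(u-t)^+\,\nu(du),\qquad t\ge0.
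\end{equation}
We let $D_ux(t):=x_t-x_{t-u}$ and $\Lambda_h(t):=(1-|t|/h)^+$, and we denote the norm of $L^2(\bR)$ by $|\cdot|_2$. The notation $\|x\|$ is also used for Lipschitz functions with arbitrary compact support. The letter $C$ stands for constants that depend only on $G$ and $T$ and may change from line to line.

\begin{lemma}\label{NormLemma}
$\cR$ is a vector space on which $\|\cdot\|$ is the norm of an inner product $\langle\cdot,\cdot\rangle$. We have
\begin{equation}\label{norm rep}
\|x\|^2=\frac12\int|D_ux|_2^2\,\nu(du),\qquad |x|_2\le C\|x\|\qquad\text{for }x\in\cR,
\end{equation}
and
\begin{equation}\label{kappa rep}
\kappa(h)=\frac1{2h}\int(u\wedge h)^2\,\nu(du).
\end{equation}
Furthermore, $\|\Lambda_h\|^2/\kappa(h)$ lies between two positive absolute constants.
\end{lemma}

\Proof For every finite signed measure $\mu$,
$$\iint(u-|t-s|)^+\,\mu(ds)\,\mu(dt)=\int\mu((t-u,t])^2\,dt .$$
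Together with \eqref{G rep}, the choice $\mu=|dx|$ shows that \eqref{abs energy} is preserved under sums. The choice $\mu=dx$, which has total mass zero, gives the formula for $\|x\|^2$. For $t<T$ and $n=\lceil T/u\rceil$ we have $x_t=\sum_{j=0}^{n-1}D_ux(t-ju)$, and so $|x|_2\le\lceil T/u\rceil\,|D_ux|_2$. Squaring and integrating over an interval $(u_0,\infty)$ with $u_0>0$ and $\bar\nu(u_0)>0$ gives the inequality in \eqref{norm rep}. Formula \eqref{kappa rep} follows from \eqref{G rep}. Finally, $|D_u\Lambda_h|_2^2=h\phi(u/h)$ for a continuous function $\phi>0$ on $(0,\infty)$ that is constant on $[2,\infty)$ and satisfies $\phi(r)\sim2r^2$ as $r\downarrow0$. Hence $|D_u\Lambda_h|_2^2$ is comparable to $(u\wedge h)^2/h$.\qed

\bigskip

We denote by $\cE$ the Hilbert space completion of $\cR$. The next three lemmas concern subcritical kernels. The first says that closing a position at once is, up to a constant factor, as cheap as any other way of completing the round trip.

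\begin{lemma}\label{CloseLemma}
If $G$ is subcritical, there is $C_1>1$ such that $\|x^{[r]}\|\le C_1\|x\|$ for all $x\in\cR$ and $r\in[0,T]$. Consequently,
\begin{equation}\label{K bounds}
C_1^{-2}\|x^{[r]}\|^2\le K_r(x)\le\|x^{[r]}\|^2 .
\end{equation}
\end{lemma}

\Proof We first find an integer $n$ and $t_0>0$ such that
\begin{equation}\label{nu scaling}
\bar\nu(t/n)\le\frac n4\,\bar\nu(t)\qquad\text{for }0<t\le t_0 .
\end{equation}
The function $\Gamma:=G(0)-G$ is concave with $\Gamma(0)=0$ and right derivative $\bar\nu$. Its average $\bar\Gamma(h):=\frac1h\int_0^h\Gamma(t)\,dt$ lies between $\Gamma(h)/2$ and $\Gamma(h)$. By subcriticality there are $\eps,h_0>0$ with $h\bar\Gamma'(h)=\kappa(h)\ge\eps\bar\Gamma(h)$ for $h\le h_0$. So $h^{-\eps}\bar\Gamma(h)$ is nondecreasing on $(0,h_0]$, and
$$\Gamma(h/q)\le2q^{-\eps}\Gamma(h)\qquad\text{for }h\le h_0,\ q\ge1 .$$
Fix $q$ with $2q^{-\eps}\le1/2$ and let $t\le t_0:=h_0/q$. Concavity gives $\bar\nu(t)\ge(\Gamma(qt)-\Gamma(t))/(qt)\ge\Gamma(t)/(qt)$, and therefore
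$$\bar\nu(t/n)\le\frac nt\,\Gamma(t/n)\le\frac{2n^{1-\eps}}t\,\Gamma(t)\le2qn^{1-\eps}\,\bar\nu(t).$$
This yields \eqref{nu scaling} for large $n$.

Now let $F(u):=\int_r^{r+u}x_t^2\,dt$ and
$$I:=\int F(u)\,\nu(du)=\int_0^\infty x_{r+t}^2\,\bar\nu(t)\,dt .$$
This integral is finite because $x$ is bounded and $G(0)<\infty$. On at least one of the intervals $[r+ju,r+(j+1)u)$, $0\le j<n$, the integral of $x^2$ is at most $F(nu)/n$. Comparing $x$ with its shift by $ju$, we get
$$F(u)\le\frac2nF(nu)+2n^2|D_ux|_2^2 .$$
By \eqref{nu scaling},
$$\int F(nu)\,\nu(du)=\int_0^\infty x_{r+t}^2\,\bar\nu(t/n)\,dt\le\frac n4I+\bar\nu(t_0/n)\,|x|_2^2 .$$
With \eqref{norm rep} it follows that $I\le\frac12I+C\|x\|^2$, so that $I\le C\|x\|^2$.

For $z:=x-x^{[r]}$, the function $D_uz$ vanishes before $r$, equals $x$ on $[r,r+u)$, and equals $D_ux$ afterwards. Hence $\|z\|^2\le\|x\|^2+I/2$, which proves the first assertion. If $y=x$ on $[0,r)$, then $y^{[r]}=x^{[r]}$, and \eqref{K bounds} follows.\qed

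\bigskip

The marginal cost $\langle\cdot,y\rangle$ of a round trip $y$ is represented by a price path whose value at time $t$ involves the trades of $y$ after $t$. The next lemma provides a substitute that does not anticipate.

\begin{lemma}\label{CausalLemma}
Let $G$ be subcritical. There are a bilinear form $B$ on $\cE$ and $\theta<1$ such that
\begin{equation}\label{B bounds}
|B(x,y)|\le2\|x\|\|y\|,\qquad B(x,x)\ge(1-\theta)\|x\|^2,
\end{equation}
and such that the paths $A^y_t:=B(\one_{[0,t)},y)$, $0\le t\le T$, have the following properties.
\begin{enumerate}
\item[\rm(a)] For $y\in\cE$, the path $A^y$ is continuous, $A^y_0=0$, $\sup_t|A^y_t|\le C\|y\|$, and $\|A^y\|_*\le2\|y\|$.
\item[\rm(b)] For $x,y\in\cR$ and $t\in[0,T]$, we have $(x\cdot A^y)_t=B(x^{[t]},y^{[t]})$.
\item[\rm(c)] If $Y$ is a strategy, then $A^Y$ is adapted.
\end{enumerate}
\end{lemma}

\Proof Let $\cE_r^-$ and $\cE_r^+$ be the closures of $\{x^{[r]}\,|\,x\in\cR\}$ and $\{x-x^{[r]}\,|\,x\in\cR\}$. The first family increases from $\{0\}$ to $\cE$ as $r$ runs through $[0,T]$, and the second decreases from $\cE$ to $\{0\}$. For $x\in\cE_r^-$ and $y\in\cE_r^+$, Lemma~\ref{CloseLemma} gives $\|x\|\le C_1\|x+\lambda y\|$ for all $\lambda\in\bR$. Minimizing over $\lambda$ yields
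\begin{equation}\label{angle}
|\langle x,y\rangle|\le\theta\|x\|\|y\|,\qquad\text{where }\theta:=(1-C_1^{-2})^{1/2}<1 .
\end{equation}

Take a partition $0=r_0<\dots<r_n=T$ and the orthogonal differences
$$U^-_i:=\cE^-_{r_i}\ominus\cE^-_{r_{i-1}},\qquad U^+_j:=\cE^+_{r_{j-1}}\ominus\cE^+_{r_j},\qquad 1\le i,j\le n.$$
Write the identity of $\cE$ as a block matrix with entries $U_j^+\to U_i^-$. By \eqref{angle}, for each $k$ the corner formed by the blocks with $i\le k<j$ has norm at most $\theta$.

We use the distance formula of \cite{Arveson} in the following form: if all these corners of a finite block operator matrix have norm at most $\theta$, then the blocks with $i\ge j$ can be redefined so that the whole matrix has norm at most $\theta$. (The formula is usually stated for one decomposition of domain and range. To reduce to that case, let the matrix act on $\bigoplus_i(U_i^-\oplus U_i^+)$ and compress the result.) We obtain an operator $R$ on $\cE$ of norm at most $\theta$ such that
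\begin{equation}\label{R property}
\langle x,Ry\rangle=\langle x,y\rangle\qquad\text{for }x\in\cE_r^-,\ y\in\cE_r^+,
\end{equation}
whenever $r$ belongs to the partition. The ball of radius $\theta$ is compact in the weak operator topology. So we may pass to a cluster point along the net of all partitions, and then \eqref{R property} holds for every $r\in[0,T]$. The form $B(x,y):=\langle x,y-Ry\rangle$ satisfies \eqref{B bounds} and
\begin{equation}\label{causal}
B(x^{[t]},y)=B(x^{[t]},y^{[t]})\qquad\text{for }x,y\in\cR .
\end{equation}

Since $\|\one_{[s,t)}\|^2=G(0)-G(t-s)$, the map $t\mapsto\one_{[0,t)}$ is bounded and continuous in $\cE$. For $x\in\cR$ we have the Bochner integral representation $x=-\int_{[0,T]}\one_{[0,t)}\,dx_t$, as one checks by taking inner products with elements of $\cR$. Thus $\cE$ is separable, and $(x\cdot A^y)_T=B(x,y)$ for all $y\in\cE$. This proves (a), and (b) follows from \eqref{gain identities} and \eqref{causal}. Finally, $A^Y_t=B(\one_{[0,t)},Y^{[t]})$ by \eqref{causal}, and $Y^{[t]}$ is a weakly $\cF_t$-measurable map into $\cE$. This gives (c).\qed

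\bigskip

Still assuming that $G$ is subcritical, let $\cX_0$ be the vector space of strategies $X$ for which both the total variation of $X$ and the process $X\cdot S$ are bounded by a constant. Let $\cB$ be the space of bounded processes $F$ on $[0,T]$, identified up to indistinguishability and endowed with the supremum norm. For $X\in\cX_0$, the processes
$$q_t(X):=\|X^{[t]}\|^2,\qquad V^0_t(X):=(X\cdot S)_t-q_t(X)$$
belong to $\cB$. The second is the value of immediate liquidation. It satisfies $V^0(X)\le V(X)$ and $V^0_T(X)=-\cC(X)$.

\begin{lemma}\label{FunctionalLemma}
Suppose that $\{V^0_T(X)\,|\,X\in\cX_0,\ V^0(X)\ge-1\}$ is bounded in probability. Then there are a probability measure $\bP'\sim\bP$, a linear functional $Q$ on $\cB$, and a constant $c$ such that
\begin{align}
Q(F)&\ge\bE'[\,F_T\,]&&\text{for all }F\in\cB\text{ with }F\ge0,\label{Q dominates}\\
|Q(X\cdot S)|&\le c\,Q(q(X))^{1/2}&&\text{for all }X\in\cX_0 .\label{Q bound}
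\end{align}
\end{lemma}

\Proof The map $X\mapsto V^0(X)$ is concave. Hence the random variables $Z$ that satisfy $0\le Z\le1+V^0_T(X)$ for some $X\in\cX_0$ with $V^0(X)\ge-1$ form a convex set. A convex set of nonnegative random variables that is bounded in probability is bounded in $L^1(\bP')$ for some $\bP'\sim\bP$; see Lemma 2.3 in \cite{BS}. Define
$$p(F):=\sup\big\{\bE'[\,V^0_T(X)\,]\,\big|\,X\in\cX_0,\ V^0(X)+F\ge0\big\},\qquad F\in\cB .$$
This function is concave and nondecreasing. It is finite at $F=1$, and the choice $X=0$ shows that it is nonnegative on the unit ball around $1$. Therefore it has a supergradient $\mu\in\cB^*$ at $1$, and $\mu$ is positive because $p$ is nondecreasing. For every $X\in\cX_0$,
$$\bE'[\,V^0_T(X)\,]\le p(-V^0(X))\le p(1)-\mu(V^0(X))-\mu(1).$$
So $Q(F):=\bE'[\,F_T\,]+\mu(F)$ satisfies \eqref{Q dominates} and $Q(V^0(X))\le p(1)$. Replacing $X$ by $\lambda X$, we get $\lambda Q(X\cdot S)-\lambda^2Q(q(X))\le p(1)$ for all $\lambda\in\bR$. This is \eqref{Q bound} with $c=2\sqrt{p(1)}$.\qed

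\bigskip

For supercritical kernels no duality is needed. The trader can act so that her own impact offsets a fraction of each price move.

\begin{lemma}\label{PathwiseLemma}
Let $G$ be supercritical. There are a constant $m$ and maps $x^n$ from the c\`adl\`ag functions on $[0,T]$ to $\cR$ with the following properties. The value $x^n(f)_t$ is a measurable function of the restriction of $f$ to $[0,t]$. The profits
$$\pi_n(f):=(x^n(f)\cdot f)_T-\|x^n(f)\|^2$$
satisfy $\pi_n(f)\ge-m\sup_tf_t^2$ for all $f$, and $\pi_n(f)\to\infty$ whenever $\|f\|_*=\infty$.
\end{lemma}

\Proof \emph{Step 1: comparison with a completely monotone kernel.} Replacing $G$ by $(G-G(T))^+$ changes neither $\cR$, nor the norm on $\cR$, nor $\kappa$ on $(0,T]$. So we may assume that $G$ vanishes on $[T,\infty)$. Let $I(h):=\int_0^hG(t)\,dt=h(G(h)+\kappa(h))$. There is $C_2\ge1$ such that
$$h\kappa(h)\le I(h)\le C_2\,h\kappa(h)\qquad\text{for all }h>0.$$
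For small $h$ this is supercriticality. For the remaining $h$ it holds because $I$ is bounded and $h\kappa(h)$ is positive and nondecreasing. For $0<\eta<1$, the concavity of $I$ and \eqref{kappa rep} give
$$\eta I(h)\le I(\eta h)\le\frac{C_2}2\bigg(\int_{(0,h]}u^2\,\nu(du)+\eta^2h^2\bar\nu(h)\bigg)\le\frac{C_2}2\int_{(0,h]}u^2\,\nu(du)+C_2\eta^2I(h).$$
With $\eta=1/(2C_2)$ we obtain
\begin{equation}\label{I bound}
I(h)\le2C_2^2\int_{(0,h]}u^2\,\nu(du).
\end{equation}

The kernel $\wt G(t):=\int ue^{-t/u}\,\nu(du)$ is strictly positive, integrable, and completely monotone. For $\xi\neq0$ put
$$g(\xi):=\int_0^\infty e^{-i\xi t}\wt G(t)\,dt=\int\frac{u^2\,\nu(du)}{1+iu\xi},\qquad g_0(\xi):=\int_0^\infty G(t)\cos(\xi t)\,dt=\int\frac{1-\cos u\xi}{\xi^2}\,\nu(du).$$
With $h=1/|\xi|$, formulas \eqref{G rep} and \eqref{kappa rep} give
$$h\kappa(h)\le\operatorname{Re}g(\xi)\le|g(\xi)|\le\int u(u\wedge h)\,\nu(du)\le2I(h),\qquad\frac13\int_{(0,h]}u^2\,\nu(du)\le g_0(\xi)\le4\operatorname{Re}g(\xi).$$
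By \eqref{I bound}, the functions $g_0$, $\operatorname{Re}g$, and $|g|$ are therefore comparable.

For bounded functions $\phi,v$ with compact support, let $(\wt G*v)(t):=\int_{-\infty}^t\wt G(t-s)v(s)\,ds$ and $[\phi,v]:=\int\phi\,(\wt G*v)\,dt$. By Plancherel's theorem, $[v,v]\ge0$ and
\begin{equation}\label{sector}
[\phi,v]^2\le C\,[\phi,\phi]\,[v,v],\qquad\|x\|^2\le4[\dot x,\dot x]\le C\|x\|^2
\end{equation}
for every Lipschitz function $x$ with compact support.

\emph{Step 2: the strategies.} Let $r_n$ be the resolvent of $n\wt G$, that is, the solution of $r_n+n\wt G*r_n=n\wt G$ on $(0,\infty)$. The resolvent of a locally integrable, completely monotone kernel is nonnegative and has integral at most one; see Theorem 3.1 in Chapter 5 of \cite{GLS}. Given $f$, define on $[0,T]$
$$v:=n(f-r_n*f),\qquad s_n(t):=n\Big(1-\int_0^tr_n(s)\,ds\Big),\qquad w(t):=s_n(T-t)f_t,$$
and extend $f$, $v$, $s_n$, and $w$ by zero. These functions are bounded, $s_n\ge0$, and
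\begin{equation}\label{Volterra}
\frac1nv+\wt G*v=f\ \text{ on }(-\infty,T],\qquad\frac1ns_n+\wt G*s_n=1\ \text{ on }[0,T].
\end{equation}
The second equation gives $\wt G*s_n\le1$ on $[0,T]$. Hence $[s_n,s_n]\le\int s_n\,dt\le m:=1/\wt G(T)$. Since $[w,w]=\frac12\iint\wt G(|t-s|)w(s)w(t)\,ds\,dt$, both $[w,w]$ and $\int fw\,dt$ are at most $m\sup_tf_t^2$.

By Fubini's theorem $\int v\,dt=\int w\,dt$. Therefore
$$x^n(f)_t:=-\frac1{16}\int_0^t(v(s)-w(s))\,ds$$
is a round trip, and it does not anticipate $f$. Let $N_n^2:=\int fv\,dt=\frac1n|v|_2^2+[v,v]$. By \eqref{sector},
$$\pi_n(f)\ge\frac1{16}\Big(N_n^2-\int fw\,dt\Big)-\frac8{16^2}\big([v,v]+[w,w]\big)\ge\frac1{32}N_n^2-m\sup_tf_t^2 .$$

\emph{Step 3: bounded profits imply finite energy.} It remains to show that $\|f\|_*<\infty$ if $N:=\liminf_nN_n<\infty$. Let $x$ be Lipschitz with compact support in $(-\infty,T]$. By \eqref{Volterra} and \eqref{sector},
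$$\Big|\int f\dot x\,dt\Big|\le\frac1n|v|_2|\dot x|_2+\big|[\dot x,v]\big|\le N_n\big(n^{-1/2}|\dot x|_2+C\|x\|\big),$$
and so the left-hand side is at most $CN\|x\|$. For general $x\in\cR$ we apply this bound to $x^\eps_t:=\frac1\eps\int_t^{t+\eps}x_s\,ds$. We have $\|x^\eps\|\le\|x\|$ by \eqref{norm rep}. Since $dx$ has no atoms,
$$\int f\,dx^\eps=\int\frac1\eps\int_{t-\eps}^tf_s\,ds\,dx_t\longrightarrow\int f_{t-}\,dx_t=\int f_t\,dx_t .$$
Hence $\|f\|_*\le CN$.\qed

\bigskip\noindent{\bf Proof of Theorem~\ref{MainThm}.} \emph{Subcritical kernels, necessity.} Suppose that \eqref{profit set} is bounded in probability for $L\equiv1$. Then Lemma~\ref{FunctionalLemma} applies. Since $Q$ is positive, $\|X\|_Q:=Q(q(X))^{1/2}$ is a Hilbert seminorm on $\cX_0$. Let $\cH$ be the Hilbert space obtained by factoring out its kernel and completing. For $X,Y\in\cX_0$ put
$$\beta(X,Y):=Q(X\cdot A^Y).$$
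By Lemma~\ref{CausalLemma} we have, for all $t$ and $\omega$,
$$|(X\cdot A^Y)_t|\le2\,q_t(X)^{1/2}q_t(Y)^{1/2},\qquad(X\cdot A^X)_t\ge(1-\theta)\,q_t(X).$$
The positivity of $Q$ and the Cauchy--Schwarz inequality turn these bounds into
$$|\beta(X,Y)|\le2\|X\|_Q\|Y\|_Q,\qquad\beta(X,X)\ge(1-\theta)\|X\|_Q^2 .$$
So $\beta$ extends to a bounded coercive form on $\cH$. By \eqref{Q bound} and the Lax--Milgram theorem there is $Y\in\cH$ with $Q(X\cdot S)=\beta(X,Y)$ for all $X\in\cX_0$. Choose $Y^n\in\cX_0$ with $\|Y^n-Y\|_Q\le2^{-n}$, and let $A^n:=A^{Y^n}$. Each $A^n$ is bounded, continuous, and adapted, and
\begin{equation}\label{almost martingale}
\big|Q\big(X\cdot(S-A^n)\big)\big|\le2^{1-n}\|X\|_Q\qquad\text{for }X\in\cX_0 .
\end{equation}

By \eqref{Q dominates}, $\bE'[\,\|Y^{n+1}-Y^n\|^2\,]\le\|Y^{n+1}-Y^n\|_Q^2\le4^{1-n}$. Hence the paths of $Y^n$ converge in $\cE$ a.s. By Lemma~\ref{CausalLemma}(a), $A^n$ converges a.s. uniformly to a continuous adapted process $A$ with $A_0=0$ and $\|A\|_*<\infty$. We claim that the price process $M:=S-A$ satisfies
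\begin{equation}\label{M bound}
\bE'[\,1+(X\cdot M)_T\,]\le2Q(1)\qquad\text{for every strategy $X$ with }X\cdot M\ge-1 .
\end{equation}
This implies that $M$ is viable without impact.

To prove \eqref{M bound}, let $(\tau_k)$ be a localizing sequence for $S$ and put $\rho_k:=\tau_k\wedge\inf\{t\,|\,|dX|([0,t])>k\}$. The strategy $X^{[\rho_k]}$ belongs to $\cX_0$, has total variation at most $2k$, and has gains $(X\cdot M)_{\cdot\wedge\rho_k}\ge-1$. Almost surely $\rho_k=T$ for large $k$. By Fatou's lemma we may therefore assume that $X\in\cX_0$, with total variation at most some constant $\ell>0$. Let
$$\sigma_n:=T\wedge\inf\{t\,|\,|A^n_t-A_t|\ge1/\ell\},\qquad X^n:=X^{[\sigma_n]}\in\cX_0 .$$
By continuity, $|A^n-A|\le1/\ell$ on $[0,\sigma_n]$, and so $|X^n\cdot(A^n-A)|\le1$. Hence the bounded process $F^n:=2+X^n\cdot(S-A^n)$ satisfies $F^n\ge1+X^n\cdot M\ge0$. Now \eqref{Q dominates} and \eqref{almost martingale} give
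$$\bE'[\,1+(X\cdot M)_{\sigma_n}\,]\le Q(F^n)\le2Q(1)+2^{1-n}\|X^n\|_Q .$$
Here $\|X^n\|_Q^2\le Q(1)G(0)\ell^2$, and a.s. $\sigma_n=T$ for large $n$. Fatou's lemma yields \eqref{M bound}.

\medskip

\emph{Subcritical kernels, sufficiency.} Suppose that \eqref{decomposition} holds. The process $A$ is continuous by \eqref{modulus}. Let
$$a_t:=\sup\big\{(x\cdot A)_t\,\big|\,x\in\cR,\ \|x^{[t]}\|\le1\big\}.$$
This is the norm on $\cE_t^-$ of the bounded functional $x\mapsto(x\cdot A)_T$. So $a$ is nondecreasing with $a_0=0$ and $a_T=\|A\|_*<\infty$, and it is adapted because $\cE$ is separable.

The process $a$ is also left-continuous. Indeed, for $s<t$ the measure $d(x^{[t]}-x^{[s]})$ is carried by $[s,t]$, has mass zero, and has total variation bounded uniformly in $s$. Subtracting $G(0)$ from the kernel shows that $\|x^{[t]}-x^{[s]}\|^2=O(G(0)-G(t-s))\to0$ as $s\uparrow t$. Thus $\bigcup_{s<t}\cE_s^-$ is dense in $\cE_t^-$. It follows that $a$ is locally bounded.

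By \eqref{K bounds},
\begin{equation}\label{V upper}
V_t(X)\le(X\cdot M)_t+a_t\|X^{[t]}\|-C_1^{-2}\|X^{[t]}\|^2\le(X\cdot M)_t+\frac14C_1^2a_t^2 .
\end{equation}
If $V(X)\ge-L$, then $X\cdot M$ respects the credit line $L+\frac14C_1^2a^2$. By Remark~\ref{def remark}, the corresponding variables $(X\cdot M)_T$ are bounded in probability. By \eqref{V upper} and $V_T(X)\ge-L_T$, so is the set \eqref{profit set}.

\medskip

\emph{Supercritical kernels.} Let $X^n:=x^n(S)$ be the strategies from Lemma~\ref{PathwiseLemma}. The round trip $x^n(S_{\cdot\wedge t})$ agrees with $X^n$ on $[0,t]$. So \eqref{gain identities} gives
$$V_t(X^n)\ge\pi_n(S_{\cdot\wedge t})\ge-m\sup_{s\le t}S_s^2=:-L_t,$$
and $L$ is a credit line. If $S$ is $G$-viable, the variables $\pi_n(S)=-\cC(X^n)$ are bounded in probability. Then $\liminf_n\pi_n(S)<\infty$ a.s., and hence $\|S\|_*<\infty$ a.s. Conversely, $\|S\|_*<\infty$ a.s. implies $G$-viability by \eqref{foresight}. This proves (b). Finally, suppose that \eqref{decomposition} holds. Then $M$ is $G$-viable by Remark~\ref{def remark} and so has finite energy. Hence $S$ has finite energy and is $G$-viable.\qed

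\bigskip

We now turn to critical kernels. The next lemma finds a range of time scales over which much impact decays, while round trips at the two ends of the range are cheap.

\begin{lemma}\label{ScaleLemma}
Let $G$ be critical and $\eta>0$. Then there are $0<b<a$ such that $J:=\int_{[2b,a/2]}u\,\nu(du)$ satisfies
$$a\le\eta,\qquad aJ\le\eta,\qquad0<\kappa(a)+\kappa(b)\le\eta J .$$
\end{lemma}

\Proof For any $0<b<a$, formula \eqref{G rep} gives
$$G(b)-G(a)\le\int_{(b,\infty)}(u\wedge a)\,\nu(du)\le J+2b\bar\nu(b)+a\bar\nu(a/2).$$
By \eqref{kappa rep}, the last two terms are at most $4\kappa(b)$ and $8\kappa(a)$. Thus
\begin{equation}\label{J lower}
J\ge G(b)-G(a)-8\big(\kappa(a)+\kappa(b)\big).
\end{equation}

Suppose first that $G(0)<\infty$. As $G$ is not subcritical, $\kappa(a)/(G(0)-G(a))\to0$ along some sequence $a\downarrow0$. For each such $a$, choose $b$ so small that $\kappa(b)\le\kappa(a)$ and $G(b)-G(a)\ge\frac12(G(0)-G(a))$. Then $(\kappa(a)+\kappa(b))/J\to0$ by \eqref{J lower}, and $aJ\le aG(0)\to0$.

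Now let $G(0)=\infty$. As $G$ is not supercritical, $\kappa(b)/G(b)\to0$ along some sequence $b\downarrow0$. Fix $n>16$ with $2/(n-16)\le\eta$. For small $b$ in this sequence we have $\kappa(b)\le G(b)/n$, and by continuity there is $a>b$ with
$$G(a)+\kappa(a)=\frac1a\int_0^aG(t)\,dt=\frac{G(b)}n .$$
Since $G(b)\to\infty$, we have $a\to0$. By \eqref{J lower}, $J\ge(1-16/n)G(b)$, so that $\kappa(a)+\kappa(b)\le2G(b)/n\le\eta J$. Finally, $u\le2(u-b)$ for $u\ge2b$ gives $J\le2G(b)$, and hence $aJ\le2n\int_0^aG(t)\,dt\to0$.\qed

\bigskip\noindent{\bf Proof of Theorem~\ref{CriticalThm}.} \emph{Step 1: a single shock.} For $a,b,J$ as in Lemma~\ref{ScaleLemma} and $a\le r\le T-a$, define
$$f_t:=\one_{\{t\ge r\}}\int_{[2b,a/2]}(u-(t-r))^+\,\nu(du),\qquad z_t:=\Lambda_a(t-r)-\Lambda_b(t-r).$$
The path $f$ jumps to $J$ at time $r$ and then decreases, reaching zero by time $r+a/2$. Integration by parts gives, for $y\in\cR$,
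$$(y\cdot f)_T=Jy_{r-}-\int_{[2b,a/2]}\int_r^{r+u}y_t\,dt\,\nu(du).$$
If $y$ vanishes before $r$, then $y=D_uy$ on $[r,r+u)$. Two applications of the Cauchy--Schwarz inequality and \eqref{norm rep} therefore show that
\begin{equation}\label{after shock}
|(y\cdot f)_T|\le\sqrt{2J}\,\|y\|\qquad\text{if $y=0$ on }[0,r).
\end{equation}
The round trip $z$ is nonnegative, vanishes at $r$, and is at least $1/2$ on $[r+b,r+a/2]$. Using also Lemma~\ref{NormLemma}, we get
\begin{equation}\label{across shock}
-(z\cdot f)_T\ge\frac J4,\qquad\|z\|^2\le C\big(\kappa(a)+\kappa(b)\big)\le C\eta J .
\end{equation}

\emph{Step 2: the price process.} For $n\ge1$, take $a_n,b_n,J_n$ from Lemma~\ref{ScaleLemma} with $\eta_n:=8^{-n}T$. Divide the interval $[T-2^{1-n}T,T-2^{-n}T)$ into $m_n:=\lfloor2^{-n}T/(2a_n)\rfloor$ blocks of equal length, which we call the blocks of level $n$. Their length is at least $2a_n$. Since $m_n\ge2^{-n}T/(4a_n)$, we have $J_n/m_n\le1$.

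Enumerate all blocks from left to right as $[s_k,s_{k+1})$, $k\ge1$, and let $r_k$ be their midpoints. If block $k$ has level $n=n(k)$, let $f^k$ and $z^k$ be the functions of Step 1 for $a_n$, $b_n$, and $r_k$, and put $\beta_k:=2^{-n}(m_nJ_n)^{-1/2}$. Then
\begin{equation}\label{beta sums}
\sup_t\beta_kf^k_t\le2^{-n(k)},\qquad\sum_k\beta_k^2J_{n(k)}=\sum_n4^{-n}=\frac13 .
\end{equation}
Let $\eps_1,\eps_2,\dots$ be independent symmetric signs, and let $\cF_t$ be generated by the null sets and the $\eps_k$ with $r_k\le t$. The process
$$S:=\sum_k\eps_k\beta_kf^k$$
is adapted, c\`adl\`ag, and bounded. It vanishes at each $s_k$, and $S_{T-}=S_T=0$.

\emph{Step 3: $S$ is $G$-viable.} Let $L$ be a credit line and let $\tau$ be a stopping time such that $L\le\ell$ on $[0,\tau]$ for a constant $\ell$. Let $\sigma$ be the first $s_k$ for which $\bP[\tau<s_{k+1}\,|\,\cF_{s_k}]>0$, and let $\sigma:=T$ if there is none. Only one sign is revealed in each block, so these conditional probabilities take values in $\{0,\frac12,1\}$. Thus $\sigma$ is a stopping time with $\sigma\le\tau$ a.s. and $\bP[\sigma<T]\le2\,\bP[\tau<T]$.

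Let $X$ be a strategy with $V(X)\ge-L$. Fix $j$ and put $\sigma_j:=\sigma\wedge s_j$. On each of the finitely many atoms of $\cF_{s_j}$, choose a round trip $Y$ with $Y=X$ on $[0,\sigma_j)$ and $\|Y\|^2\le K_{\sigma_j}(X)+1$. The variables $\xi_k:=\eps_k\one_{\{\sigma>s_k\}}$ are orthogonal and bounded by one. For $k<j$, the round trip $y^k:=\bE[\,\xi_kY\,]$ vanishes before $r_k$. Indeed, for $t<r_k$ we have $Y_t=X_t$ on $\{\sigma>s_k\}$, and $X_t\one_{\{\sigma>s_k\}}$ is independent of $\eps_k$. Since $S_{\cdot\wedge\sigma_j}=\sum_{k<j}\xi_k\beta_kf^k$, we obtain from \eqref{gain identities}, \eqref{after shock}, \eqref{beta sums}, and Bessel's inequality that
$$\bE[\,(X\cdot S)_{\sigma_j}\,]=\sum_{k<j}\beta_k(y^k\cdot f^k)_T\le\Big(\sum_{k<j}\|y^k\|^2\Big)^{1/2}\le\bE[\,\|Y\|^2\,]^{1/2}.$$
Hence $\bE[\,V_{\sigma_j}(X)\,]\le\bE[\,\|Y\|^2\,]^{1/2}-\bE[\,\|Y\|^2\,]+1\le2$.

We also have $V_{\sigma_j}(X)\ge-\ell$. On $\{\sigma=T\}$,
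$$V_{\sigma_j}(X)\ge(X\cdot S)_{s_j}-\|X\|^2\longrightarrow V_T(X)\ge-\ell .$$
By Fatou's lemma, $\bE[\,(V_T(X)+\ell)\one_{\{\sigma=T\}}\,]\le\ell+2$. The time $\sigma$ does not depend on $X$, and $\bP[\sigma<T]$ can be made arbitrarily small. So the set \eqref{profit set} is bounded in probability.

\emph{Step 4: there is no decomposition.} Let $M$ be viable without impact, and put $r_0:=0$. On $[r_k,r_{k+1})$, the path of $M$ is deterministic on each atom of $\cF_{r_k}$. We claim that it is constant. Suppose for instance that $M_s<M_t$ on such an atom for some $s<t$ in this interval. For small $\delta>0$, buy $1/\delta$ shares on this atom at a time in $[s,t)$ at which $M$ is within $\delta$ of its infimum over $[s,t]$, and sell them at time $t$. The gains never fall below $-1$, and their final value tends to infinity as $\delta\downarrow0$. This contradicts viability. The case $M_s>M_t$ is symmetric.

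Since $z^k$ is continuous and vanishes at $r_k$ and outside block $k$, it follows that $(z^k\cdot M)_T=0$. Consider the random round trips $Z^n:=-\sum_{n(k)=n}\eps_kz^k$. By \eqref{across shock},
$$\big(Z^n\cdot(S-M)\big)_T\ge\frac14\,2^{-n}\sqrt{m_nJ_n},\qquad\bE[\,\|Z^n\|^2\,]\le C\eta_nm_nJ_n .$$
Because $\sum_n4^n\eta_n<\infty$, we have $2^n\|Z^n\|/\sqrt{m_nJ_n}\to0$ a.s. Therefore $\|S-M\|_*=\infty$ a.s.\qed

\bigskip

For the corollaries we use two facts from the frictionless theory. First, an adapted c\`adl\`ag process that is locally bounded from below is a semimartingale if the terminal values of its simple integrals that stay above $-1$ are bounded in probability; see \cite{KP}, Section 3.2 of the arXiv version. In particular, every price process that is viable without impact is a semimartingale. Second, for a continuous semimartingale $M$, the terminal values of all stochastic integrals that stay above $-1$ are bounded in probability if and only if
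\begin{equation}\label{structure}
M=N+\int_0^\cdot\lambda_t\,d\langle N\rangle_t\qquad\text{with}\quad\int_0^T\lambda_t^2\,d\langle N\rangle_t<\infty\ \text{ a.s.}
\end{equation}
for a continuous local martingale $N$ and a predictable $\lambda$; see \cite{KK} and \cite{Kardaras}.

\bigskip\noindent{\bf Proof of Corollary~\ref{ContinuousCor}.} Every stochastic integral with respect to a continuous semimartingale is a limit of simple integrals, uniformly in probability. If it stays above $-1$, the approximations can be stopped upon reaching $-2$ without affecting the convergence. So the two facts above show that a continuous price process is viable without impact if and only if it has the form \eqref{structure}. The equivalence of (a) and (b) now follows from Theorem~\ref{MainThm}.

Assume (b), and let $M:=S-A$. Let $a$ be the process from the sufficiency part of the proof of Theorem~\ref{MainThm}. Choose $(\tau_k)$ so that $S$, $M$, $a$, and $\int_0^\cdot\lambda^2\,d\langle N\rangle$ are bounded on $[0,\tau_k]$. By Girsanov's theorem, $M_{\cdot\wedge\tau_k}$ is a bounded martingale under some $\bQ_k\sim\bP$. If $X$ has bounded total variation, then $\bE_{\bQ_k}[\,(X\cdot M)_{\tau_k}\,]=0$. By Lemma~\ref{CloseLemma}, its expected profit for the stopped price is thus at most
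$$\bE_{\bQ_k}\big[\,C_1a_{\tau_k}\|X\|-\|X\|^2\,\big]\le\frac14C_1^2\,\bE_{\bQ_k}[\,a_{\tau_k}^2\,].$$
This is (c).

Assume (c), and denote the infimum there by $-c_k$. Let $L$ be a credit line, let $V(X)\ge-L$, and let $\sigma\le\tau_k$ be a stopping time with $L\le\ell$ on $[0,\sigma]$. Put $\rho_j:=\sigma\wedge\inf\{t\,|\,|dX|([0,t])>j\}$. The strategy $C_1^{-2}X^{[\rho_j]}$ has bounded total variation. By \eqref{K bounds}, its profit for the stopped price is at least $C_1^{-2}V_{\rho_j}(X)\ge-C_1^{-2}\ell$. Hence
$$\bE_{\bQ_k}\big[\,(V_T(X)+\ell)\one_{\{\rho_j=T\}}\,\big]\le C_1^2c_k+\ell .$$
Letting $j\uparrow\infty$ replaces $\{\rho_j=T\}$ by $\{\sigma=T\}$. This event does not depend on $X$, and its probability can be made arbitrarily close to one. So (a) holds.\qed

\bigskip\noindent{\bf Proof of Corollary~\ref{SemimartingaleCor}.} Suppose that $G'(0+)>-\infty$, so that $\nu$ is finite. Then $G(0)-G(h)\sim2\kappa(h)$ as $h\downarrow0$, and $G$ is subcritical. By \eqref{norm rep}, $\|\cdot\|$ is equivalent to $|\cdot|_2$ on $\cR$. Thus an absolutely continuous $f$ with $f'\in L^2$ has finite energy. Conversely, if $f$ has finite energy, testing with step functions bounds $\sum_i(f_{t_{i+1}}-f_{t_i})^2/(t_{i+1}-t_i)$ uniformly over all partitions of $[0,T]$. By F.~Riesz's criterion, $f$ is absolutely continuous with $f'\in L^2$. So both terms in \eqref{decomposition} are semimartingales.

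Now suppose that $\nu$ is infinite. The continuous function $\psi(\xi):=\int(1-\cos u\xi)\,\nu(du)$ is unbounded, because by Fatou's lemma its averages over $[0,n]$ tend to infinity. For $x\in\cR$, the function $D_ux$ vanishes outside a set of measure at most $2T$. Taking its Fourier transform, we get $2(1-\cos u\xi)|\hat x(\xi)|^2\le2T|D_ux|_2^2$, and hence $\psi(\xi)|\hat x(\xi)|^2\le2T\|x\|^2$. Choose $\xi_n\uparrow\infty$ with $\psi(\xi_n)\to\infty$. The functions $f^n_t:=\xi_n^{-1}\sin(\xi_nt)$ then satisfy $\sup_t|f^n_t|+\|f^n\|_*\to0$, while their total variations tend to $2T/\pi$.

The continuous functions of finite energy form a Banach space under the norm $\sup_t|f_t|+\|f\|_*$, and the total variation is a supremum of continuous linear functionals on it. By the uniform boundedness principle, this space contains a function of infinite variation. As a deterministic price process, that function is $G$-viable by \eqref{foresight}, and it is not a semimartingale.\qed

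\bigskip\noindent{\bf Proof of Corollary~\ref{PathwiseCor}.} For supercritical $G$, apply Theorem~\ref{MainThm}(b). For subcritical $G$, a bounded martingale with a jump is $G$-viable, but it has infinite energy by \eqref{modulus}. For critical $G$, take $M=0$ in Theorem~\ref{CriticalThm}.\qed

\end{document}
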